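# A Short Proof of Null Concentration for Max-Test-Calibrated Stein Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yüzbaşı (2026) calibrates Stein-type shrinkage in high-dimensional regression by an inverse moment of a maximum partial-$t$ statistic. His central theorem states that, under the null, the squared statistic, the ideal calibration, and its Monte Carlo estimate are all equivalent to the squared Gaussian width $a^2$ of the design. We obtain the three limits from one $L^1$ estimate. The only substantial step is the inequality $\mathbb E Z^{-2}\le(a-2)^{-2}$ for the absolute maximum $Z$ of correlated standard normals with mean $a>2$. It follows from one Gaussian rotation and the triangle inequality. The proof is self-contained and uses neither a concentration inequality nor uniform integrability. It also dispenses with two of the original hypotheses: the small-ball condition and the divergence of the number of Monte Carlo draws. The growth conditions that remain are necessary.

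*Keywords:* Gaussian width; negative moments; maximum test; Monte Carlo calibration; positive-part shrinkage.

## 1 Introduction

The constant $q-2$ of James and Stein (1961) is the reciprocal of $\mathbb E(1/\chi_q^2)$. When the predictors far outnumber the observations, Yüzbaşı (2026) replaces the chi-squared variable by a squared maximum partial-$t$ statistic $T^2$, and $q-2$ by $\kappa=1/\mathbb E T^{-2}$, computed under the null. For the resulting estimator to approach the submodel fit when the submodel is correct, $T^2$ must be close to the simulated value of $\kappa$. This is Theorem 8 of that paper, which we take as its main theorem because its endpoint-adaptivity and risk-transfer results rest on it. The difficulty is that rare small values of $T$ could dominate the inverse moment.

The original proof, the only one known to us, excludes this by assuming a polynomial lower-tail bound of order greater than eight. It combines Gaussian and chi-squared concentration, an inverse eighth moment, uniform integrability, and a variance calculation for the Monte Carlo average. A considerably longer argument then verifies the assumption for iid Gaussian designs.

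Related estimates are known in convex geometry. Latała and Oleszkiewicz (2005, Theorem 4) prove a small-ball bound from which the assumption can be deduced once the width is large. They use Gaussian isoperimetry and the B-theorem of Cordero-Erausquin et al. (2004). Klartag and Vershynin (2007) compare negative moments of a norm with its mean. Paouris et al. (2017, Theorem 2.16) make the comparison asymptotically exact by adding the logarithmic Sobolev inequality, and theirs is the closest earlier result to our Proposition 2. Further lower-tail bounds are due to Paouris and Valettas (2018), Lopes and Yao (2022), and Mourtada (2026). Citing such results would only move the work into deeper theorems, and we use none of them.

Our proof reverses the original order. We bound the inverse second moment first, with leading constant one. Jensen's inequality gives a matching lower bound on the inverse first moment, and the two bounds together force concentration.

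This note makes three contributions.

1. It bounds the negative moments of a Gaussian maximum by a direct calculation of a few lines.
2. It deduces all conclusions of the main theorem from a single finite-sample inequality, under fewer hypotheses.
3. It gives a short derivation of the $2\log q$ scale for iid designs, under weaker growth conditions.

The rotation we use is that of Maurey and Pisier (Pisier, 1986). Differentiating a correlation along it is the usual route to Gaussian covariance identities (Bobkov et al., 2001), and separating the radius from the direction is also standard. The step we have not seen elsewhere is a cancellation by symmetry, which bounds the derivative by the very moment being estimated.

Section 2 defines the statistic and its calibration, Section 3 states the results, and Section 4 compares the two proofs. All proofs are in Appendix A. Sections A.1–A.3 contain the entire proof of the main theorem.

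## 2 Methodology

The construction in this section is that of Yüzbaşı (2026).

### 2.1 Model and notation

Let $y=X\beta^0+\varepsilon$ with $X\in\mathbb R^{n\times p}$. A set $A$ of $p_1$ predictors is chosen from an independent selection sample, and $B$ is its complement. The selected null is $H_0(A):\beta_B^0=0$.

Let $M$ be the orthogonal projection onto the orthogonal complement of the constant vector and the columns of $X_A$, and let $d$ be its rank. List the nonzero vectors among $MX_j$, $j\in B$, as $z_1,\dots,z_q$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.2 Maximum statistic and inverse-moment calibration

For $v\in\mathbb R^n$, put

$$
\mathcal S(v)=\sqrt d\,\max_{j\le q}\frac{|z_j^{\mathsf T}Mv|}{\|z_j\|\,\|Mv\|},
\qquad
\mathcal T(v)=\left\{\frac{(d-1)\mathcal S(v)^2}{d-\mathcal S(v)^2}\right\}^{1/2}.
$$

The observed statistic is $T=\mathcal T(y)$. Independent draws $g_1,\dots,g_{B_{MC}}\sim N_n(0,I_n)$ give the ideal and simulated calibrations

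$$
\kappa=\{\mathbb E\,\mathcal T(g_1)^{-2}\}^{-1},
\qquad
\widehat\kappa=\Big\{\frac1{B_{MC}}\sum_{b=1}^{B_{MC}}\mathcal T(g_b)^{-2}\Big\}^{-1}.
$$

Given submodel and full-model fits and a fixed guard $\epsilon>0$, the positive-part estimator is

$$
\widehat\beta^{\rm PS}=\widehat\beta^{\rm SM}+wD,\qquad
D=\widehat\beta^{\rm FM}-\widehat\beta^{\rm SM},\qquad
w=\Big(1-\frac{\widehat\kappa}{T^2\vee\epsilon}\Big)_+ .
$$

## 3 Theory

We condition on the selection sample throughout, and also on $X$ except in Corollary 5. All quantities other than $\epsilon$ may depend on $n$, and limits are taken as $n\to\infty$.

**Assumption 1 (Gaussian model).** Given the design and the selection sample, $\varepsilon\sim N_n(0,\sigma^2I_n)$. Moreover $d=n-p_1-1\ge2$ and $q\ge1$.

### 3.1 Null geometry

Write $M=LL^{\mathsf T}$, where $L\in\mathbb R^{n\times d}$ has orthonormal columns. The vectors $u_j=L^{\mathsf T}z_j/\|z_j\|$ have unit length, so

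$$
N(x)=\max_{j\le q}|u_j^{\mathsf T}x|
$$

is a seminorm on $\mathbb R^d$ with $N(x)\le\|x\|$. Define

$$
G=L^{\mathsf T}\varepsilon/\sigma\sim N_d(0,I_d),\qquad Z=N(G),\qquad R=\|G\|,\qquad a=\mathbb EZ .
$$

The number $a$ is the Gaussian width, and $a\le\mathbb ER\le\sqrt d$.

**Proposition 1 (Residual representation).** *Under Assumption 1 and $H_0(A)$, almost surely $0<Z<R$ and*

$$
T^2=\frac{(d-1)Z^2}{R^2-Z^2}. \tag{1}
$$

*Each $\mathcal T(g_b)$ has the same law as $T$.*

This is Proposition 7 of Yüzbaşı (2026), reproved here for completeness. It shows that the observed and simulated statistics are iid under the null. Finite-sample validity of the rank test, his Theorem 5, is then the classical Monte Carlo argument (Dwass, 1957).

### 3.2 Inverse moments of a Gaussian maximum

**Proposition 2 (Inverse-moment bound).** *For any unit vectors $u_1,\dots,u_q$ and any $1\le r<a$,*

$$
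\mathbb EZ^{-r}\le(a-r)^{-r}. \tag{2}
$$

The main theorem needs only $r=2$. For any $\gamma\ge1$ and $a\ge2\gamma$, Markov's inequality and (2) also give

$$
\mathbb P(Z\le ta)\le\Big(\frac{ta}{a-\gamma}\Big)^{\gamma}\le 2^\gamma t^\gamma,\qquad t>0. \tag{3}
$$

The original lower-tail hypothesis is $\mathbb P(Z\le ta)\le Ct^\gamma$ on $(0,1]$ for some $\gamma>8$. By (3), it holds automatically for all large $n$ whenever $a\to\infty$.

### 3.3 Null concentration

**Assumption 2 (Width growth).** $a\to\infty$ and $a^2/d\to0$.

**Theorem 3 (Conditional null concentration).** *Let Assumption 1 and $H_0(A)$ hold, and let $B_{MC}\ge1$ be arbitrary. If $a\ge4$, then*

$$
\max\left\{\Big|\frac{a^2}{\kappa}-1\Big|,\ \mathbb E\Big|\frac{a^2}{\widehat\kappa}-1\Big|\right\}
\le\mathbb E\Big|\frac{a^2}{T^2}-1\Big|
\le\frac{16}{\sqrt a}+\frac{a^2+1}{d-1}. \tag{4}
$$

*Consequently, under Assumption 2,*

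$$
\frac{T^2}{a^2}\overset p\longrightarrow1,\qquad
\frac{\kappa}{a^2}\longrightarrow1,\qquad
\frac{\widehat\kappa}{a^2}\overset p\longrightarrow1, \tag{5}
$$

*and*

$$
\frac{T^2}{\widehat\kappa}\overset p\longrightarrow1,\qquad
\frac{T^2\vee\epsilon}{\widehat\kappa}\overset p\longrightarrow1. \tag{6}
$$

The limits (5) and (6) are all the conclusions of Theorem 8 of Yüzbaşı (2026), which assumes in addition the lower-tail bound and $B_{MC}\to\infty$. Assumption 2 cannot be weakened.

**Proposition 4 (Necessity of width growth).** *Under Assumption 1 and $H_0(A)$, the first limit in (5) implies Assumption 2.*

For independent Gaussian predictors, the width can be identified.

**Corollary 5 (Gaussian-iid designs).** *Let Assumption 1 and $H_0(A)$ hold, and let the rows of $X$ be iid $N_p(0,I_p)$, independent of the selection sample. Suppose that $q\to\infty$ and $(\log q)/d\to0$, and put $\ell^2=2\log(2q)$. Then, jointly over the design, the errors, and the draws,*

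$$
\frac{a^2}{\ell^2}\overset p\longrightarrow1,\qquad
\frac{T^2}{\ell^2}\overset p\longrightarrow1,\qquad
\frac{\widehat\kappa}{\ell^2}\overset p\longrightarrow1 .
$$

*For each fixed $\gamma\ge1$, Assumption 2 and the bound (3) hold on design events whose probability tends to one.*

This contains Corollary 9 of Yüzbaşı (2026), which requires $q/d\to\infty$ and $\{\log(2q)\}^3/d\to0$.

### 3.4 Endpoint adaptivity

The consequences for the estimator, drawn in Theorems 12 and 13 of that paper, persist under the weaker hypotheses. Put $h=L^{\mathsf T}X_B\beta_B^0/\sigma$ and $\lambda=N(h)$.

**Corollary 6 (Endpoint limits).** *Let Assumptions 1 and 2 hold, and let $\|D\|=O_p(r_n)$ for a deterministic sequence $r_n>0$. Under $H_0(A)$, $w\overset p\to0$ and $\widehat\beta^{\rm PS}-\widehat\beta^{\rm SM}=o_p(r_n)$. If instead*

$$
\frac{d\lambda^2}{a^2(d+\|h\|^2)}\longrightarrow\infty, \tag{7}
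$$

*then $T^2/\widehat\kappa\overset p\to\infty$, $w\overset p\to1$, and $\widehat\beta^{\rm PS}-\widehat\beta^{\rm FM}=o_p(r_n)$.*

## 4 Discussion

The original proof treats the three limits in (5) by three different arguments. Here they are one statement, because $1/\kappa$ is the mean of $T^{-2}$ and $1/\widehat\kappa$ is an average of copies of $T^{-2}$. Neither operation can increase an $L^1$ error.

| Step | Yüzbaşı (2026) | This note |
|---|---|---|
| Small values of $Z$ | Assumed tail bound, integrated to an inverse eighth moment | Inequality (2), proved directly |
| Limit of $T^2$ | Gaussian and chi-squared concentration | Jensen's inequality and $\mathbb ER^{-2}=1/(d-2)$ |
| Limit of $\kappa$ | Cauchy–Schwarz, higher chi-squared moments, uniform integrability | Triangle inequality |
| Limit of $\widehat\kappa$ | Variance bound and $B_{MC}\to\infty$ | Triangle inequality |
| iid designs | Coherence bound, Gaussian comparison, least singular value, density bound, three tail ranges | Maximum of independent normals |

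Proposition 2 is not the sharpest bound of its kind. For fixed $r$ its relative error is $O(1/a)$, whereas the deeper methods of Paouris et al. (2017) give $O(1/a^2)$ and reach exponents $r$ of order $a^2$. Likewise, the constants in (4) were chosen for a short calculation and are not informative at practical widths. Finally, although one calibration draw suffices for (5) and (6), more draws reduce simulation noise and are needed for the rank test to reject at conventional levels.

## Appendix A. Proofs and technical derivations

### A.1 Proof of Proposition 1

For $x=L^{\mathsf T}v/\sigma$, we have $\|Mv\|=\sigma\|x\|$ and $z_j^{\mathsf T}Mv/\|z_j\|=\sigma u_j^{\mathsf T}x$. Hence $\mathcal S(v)^2=dN(x)^2/\|x\|^2$ and

$$
\mathcal T(v)^2=\frac{(d-1)N(x)^2}{\|x\|^2-N(x)^2}. \tag{8}
$$

We have $0<N(x)<\|x\|$ outside finitely many proper subspaces. Under the null, $v=y$ gives $x=G$. The choice $v=g_b$ gives a multiple of a standard Gaussian vector, and (8) is scale invariant. ∎

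### A.2 Proof of Proposition 2

Fix $\delta>0$, and put $f=(N+\delta)^{-r}$ and $\mu=\mathbb Ef(G)\in(0,\infty)$. The function $f$ is bounded and Lipschitz. Outside finitely many hyperplanes, $N$ is locally linear with a gradient of unit length, so there

$$
N\,\|\nabla f\|\le rf. \tag{9}
$$

Let $G'$ be an independent copy of $G$. For $0\le\theta\le\pi/2$, write $c=\cos\theta$ and $s=\sin\theta$. The vectors

$$
U=cG+sG',\qquad V=-sG+cG'
$$

are independent standard Gaussians, with $\partial U/\partial\theta=V$ and $G=cU-sV$. The function $\psi(\theta)=\mathbb E\{N(G)f(U)\}$ satisfies

$$
\psi(0)=\mathbb E\{Zf(G)\},\qquad \psi(\pi/2)=a\mu,\qquad
\psi'(\theta)=\mathbb E\{N(cU-sV)\,V^{\mathsf T}\nabla f(U)\}.
$$

Differentiation under the expectation is valid because $U$ almost surely avoids the hyperplanes and the difference quotients are bounded by a constant times $\|G\|(\|G\|+\|G'\|)$.

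The variable $N(sV)\,V^{\mathsf T}\nabla f(U)$ is odd in $V$, so it has mean zero and may be subtracted inside the last expectation. The triangle inequality gives $|N(cU-sV)-N(sV)|\le cN(U)$. Therefore

$$
\psi'(\theta)\le c\,\mathbb E\{N(U)\,|V^{\mathsf T}\nabla f(U)|\}
\le c\,\mathbb E\{N(U)\,\|\nabla f(U)\|\}\le r\mu\cos\theta .
$$

The second inequality conditions on $U$ and uses $\mathbb E|V^{\mathsf T}x|\le\|x\|$. The third is (9).

Integrate over $[0,\pi/2]$, and then use $Nf\le f^{1-1/r}$ and Jensen's inequality:

$$
(a-r)\mu\le\mathbb E\{Zf(G)\}\le\mu^{1-1/r}.
$$

Thus $\mu\le(a-r)^{-r}$. Monotone convergence as $\delta\downarrow0$ gives (2). ∎

### A.3 Proof of Theorem 3

Let $a\ge4$, so that $d\ge16$. Jensen's inequality gives $\mathbb E(a/Z)\ge1$. We may therefore write $\mathbb E(a^2/Z^2)=1+\eta^2$ with $\eta\ge0$, and Proposition 2 gives

$$
\eta^2\le\frac{4a-4}{(a-2)^2}\le\frac{16}{a}\le4 .
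$$

Factor

$$
\frac aZ=YS,\qquad Y=\frac{aR}{Z\sqrt{d-2}},\qquad S=\frac{\sqrt{d-2}}R .
$$

The factors are independent, since $Y$ depends only on the direction of $G$ and $S$ only on its length. As $R^2\sim\chi^2_d$, we have $\mathbb ES^2=1$, and so $\mathbb ES\le1$. It follows that $\mathbb EY^2=1+\eta^2$ and $\mathbb EY\ge1$. Hence $\mathbb E(Y-1)^2\le\eta^2$, and

$$
\mathbb E|Y^2-1|\le\mathbb E(Y-1)^2+2\,\mathbb E|Y-1|\le\eta^2+2\eta\le\frac{16}{\sqrt a}. \tag{10}
$$

By (1),

$$
\frac{a^2}{T^2}-1=\frac{d-2}{d-1}\,(Y^2-1)-\frac{a^2+1}{d-1}. \tag{11}
$$

Equations (10) and (11) prove the second inequality in (4). The first is the triangle inequality, because $a^2/\kappa$ is the mean of $a^2/T^2$ and $a^2/\widehat\kappa$ is an average of copies of it.

Under Assumption 2 the bound (4) tends to zero. Applying Markov's inequality and taking reciprocals gives (5). Taking ratios gives (6), since $\epsilon/a^2\to0$. ∎

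*Remark.* The limits use Proposition 2 only through $\eta\to0$. If one grants the original lower-tail hypothesis and the Gaussian concentration inequality, as the original proof does, then Section A.2 can be replaced by one application of dominated convergence, valid for any $\gamma>2$:

$$
\eta^2\le\int_0^1\frac{2}{t^3}\,\mathbb P(Z\le ta)\,dt
\le\int_0^1\frac2{t^3}\min\{Ct^\gamma,\ e^{-a^2(1-t)^2/2}\}\,dt\longrightarrow0 .
$$

### A.4 Proof of Proposition 4

Let $\xi=u_1^{\mathsf T}G$. The variable $R^2-\xi^2\sim\chi^2_{d-1}$ is independent of $\xi$, and it is at most $2(d-1)$ with probability at least $1/2$. Since $Z\ge|\xi|$, (1) gives

$$
\mathbb P(T^2>2a^2)\ge\tfrac12\,\mathbb P(\xi^2>4a^2).
$$

The left side tends to zero by hypothesis, so $a\to\infty$. Then $Y^2\overset p\to1$ by (10), and (11) forces $(a^2+1)/(d-1)\to0$. ∎

### A.5 Proof of Corollary 5

For every design, Jensen's inequality gives

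$$
e^{\ell a}\le\mathbb E(e^{\ell Z}\mid X)\le2q\,e^{\ell^2/2}=e^{\ell^2},
$$

so $a\le\ell$.

For the lower bound, choose $L$ as a function of $X_A$. The vectors $\zeta_j=L^{\mathsf T}X_j$, $j\in B$, and $G$ are then independent standard Gaussians, and $u_j=\zeta_j/\|\zeta_j\|$. Put $\xi_j=\zeta_j^{\mathsf T}G/R$ and $Q_j=\|\zeta_j\|^2-\xi_j^2$. Given $G$, these variables are all independent, with $\xi_j$ standard normal and $Q_j\sim\chi^2_{d-1}$. If $J$ maximizes $|\xi_j|$, then $Q_J\sim\chi^2_{d-1}$ and

$$
\frac{Z^2}{\ell^2}\ge\frac{(u_J^{\mathsf T}G)^2}{\ell^2}
=\frac{\xi_J^2}{\ell^2}\cdot\frac{R^2}{\xi_J^2+Q_J}\overset p\longrightarrow1 .
$$

The first factor tends to one because $\mathbb P(|\xi_J|\le x)=\{1-\mathbb P(|\xi_1|>x)\}^q$ and $\log\mathbb P(|\xi_1|>x)\sim-x^2/2$ as $x\to\infty$. The second tends to one by the law of large numbers and $\ell^2/d\to0$.

Fatou's lemma now gives $\liminf\mathbb Ea/\ell=\liminf\mathbb EZ/\ell\ge1$, where the expectations include the design. Since $a\le\ell$, we obtain $\mathbb E|1-a/\ell|\to0$.

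Choose $\delta_n\to0$ such that the design events $\{(1-\delta_n)\ell\le a\le\ell\}$ have probability tending to one. On these events Assumption 2 holds, (3) applies for large $n$, and the bound (4) tends to zero uniformly. The limits for $T^2$ and $\widehat\kappa$ follow. ∎

### A.6 Proof of Corollary 6

We follow the original argument. Under the null, $w\overset p\to0$ by (6). In general $L^{\mathsf T}y/\sigma=G+h$, so (8) and the triangle inequality give

$$
\frac{T^2}{a^2}\ge\frac{(d-1)(\lambda-Z)_+^2}{a^2\|G+h\|^2}.
$$

By Markov's inequality, $Z=O_p(a)$ and $\|G+h\|^2=O_p(d+\|h\|^2)$. Condition (7) implies $\lambda/a\to\infty$, so $(\lambda-Z)_+/\lambda\overset p\to1$, and by (7) again the right side diverges in probability.

The law of $\widehat\kappa$ does not depend on $\beta^0$, so $\widehat\kappa/a^2\overset p\to1$ still holds. Hence $T^2/\widehat\kappa\overset p\to\infty$ and $w\overset p\to1$. The claims about the estimator follow from $\widehat\beta^{\rm PS}-\widehat\beta^{\rm SM}=wD$ and $\widehat\beta^{\rm PS}-\widehat\beta^{\rm FM}=(w-1)D$. ∎
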